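# Sharp worst-case variance of ℓp-spherical gradient estimators and the limiting Poincaré constant of ℓp-balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study concerns the two-point gradient estimator built on $N$ independent $\ell_p$-spherical perturbations in $\mathbb R^d$, for noiseless functions that are $M$-Lipschitz in the Euclidean norm. For independent inputs, its worst-case variance is $(c_p+o(1))\,\kappa M^2d/N$ as $d\to\infty$, uniformly in $p\in[1,\infty]$. Here $\kappa\ge1$ is the normalized fourth moment of the radius, assumed finite, and $c_p$ is the Poincaré constant of the $p$-generalized Gaussian law of variance one. One has $c_1=2$, $c_2=1$, $c_\infty=12/\pi^2$, and $c_p>1$ for $p\ne2$. In particular, the dimension-free rates recently stated for this estimator do not hold. For non-independent inputs with tensor metric $G$, the factor $d$ becomes $\|G^{-1}\|_F^2$, provided that the stable rank of $G^{-1}$ tends to infinity. The Poincaré constant of the isotropic $\ell_p$-ball is also shown to be $c_p+O(1/\log^2d)$. This follows from a dimension-free continuity theorem, with a modulus of optimal order, for Poincaré constants of log-concave laws.

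**Keywords:** Dependent variables; Gradients; Log-concave laws; Lower bounds; Poincaré inequalities.

## 1. Introduction

Randomized differences estimate a gradient from function values at randomly perturbed points. Their variance is governed by the fluctuations of Lipschitz functions under the perturbation law. Shamir [2] obtained the order $d/N$ for the Euclidean sphere. Akhavan et al. [3] treated the $\ell_1$-sphere with explicit constants, and Janz et al. [4] considered other $\ell_p$-geometries. Ma and Huang [5] identified laws of minimal variance when the bandwidth vanishes, so that the function is effectively linear.

Lamboni [1] proposed $\ell_p$-spherical perturbations for computing both traditional and dependent gradients. That work states mean squared errors (MSEs) of order $d^{2/p}/N$ for $2\le p\ll d$, and recommends $p\approx\log d$ to remove the dimension. Linear functions already rule out these rates (Lemma 1). It remains to find the best bound that holds for this family of estimators, and how it depends on $p$.

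This requires sharp constants in the geometry of $\ell_p$-balls. Sodin [6] and Latała and Wojtaszczyk [7] determined their Poincaré constants up to absolute factors; see [8] for Orlicz balls. E. Milman [9, 10] and Cattiaux and Guillin [11] showed that Poincaré inequalities pass between nearby log-concave laws, again up to a constant factor. To my knowledge, neither the limiting constant for general $p$ nor a dimension-free comparison with a factor tending to one has been obtained before.

This paper establishes both, and determines the worst-case variance of the two-point estimator of [1] to first order. Table 1 compares these results with earlier ones.

| Quantity | Earlier results | This paper ($d\to\infty$) |
|---|---|---|
| Worst-case variance, independent inputs, $M=1$ | at least $(d-1)/N$ [5]; $O(d/N)$ on the Euclidean sphere [2] | $(c_p+o(1))\kappa d/N$ |
| Largest variance of a 1-Lipschitz function on the unit $\ell_1$-sphere | at most $(4(1+\sqrt2)^2+o(1))/d^2$ [3] | $(4+o(1))/d^2$ |
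| Poincaré constant of the isotropic $\ell_p$-ball | between absolute constants [6, 7] | $c_p+O(1/\log^2d)$ |

*Table 1: Earlier bounds and sharp asymptotics.*

Section 2 defines the estimators and lists the published results that are used. Section 3 gives the comparison theorem, the constants of balls and spheres, and the variances. Section 4 discusses the choice of the parameters, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Spherical estimators of dependent gradients

This section fixes the normalizations and defines the quantity to be computed.

### 2.1. Notation

Write $\|\cdot\|$, $\|\cdot\|_s$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. Lipschitz constants and the Wasserstein distance $W_1$ refer to the Euclidean norm. Expectation and variance are $\mathbb E$ and $\mathbb V$. The letter $C$ denotes absolute constants that may change between occurrences.

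The Poincaré constant $C_P(\mu)$ of a law $\mu$, or of a vector with that law, is the least $c$ such that
$$\mathbb V_\mu[g]\le c\int\|\nabla g\|^2\,d\mu$$
for all bounded $C^1$ functions with bounded gradient. If $\mu$ has a density, the inequality extends by approximation to locally Lipschitz $g\in L^2(\mu)$. A log-concave law means a law with a log-concave density.

For $1\le p<\infty$, let $\nu_p$ have density proportional to $\exp(-|t/a_p|^p)$, with $a_p$ chosen to make the variance one. Let $\nu_\infty$ be uniform on $[-\sqrt3,\sqrt3]$. Define
$$c_p:=C_P(\nu_p).$$
The values $c_1=2$, $c_2=1$ and $c_\infty=12/\pi^2$ are classical. Moreover, $1\le c_p\le12$ [16], and $c_p=1$ only in the Gaussian case [17]. The fourth moments of the $\nu_p$ are uniformly bounded.

For $d\ge2$, let $X\sim\nu_p^{\otimes d}$. The vector $U=X/\|X\|_p$ has the cone measure of the unit $\ell_p$-sphere, called the generalized uniform law in [1]. It is independent of $\|X\|_p$ [15]. Put $\Theta=U/(\mathbb EU_1^2)^{1/2}$. Then
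$$X=\rho\,\Theta,\qquad \rho\text{ is independent of }\Theta,\qquad \mathbb E\rho^2=1,\qquad \mathbb E\,\Theta\Theta^T=I.\tag{1}$$
Finally, $B$ is uniform on the $\ell_p$-ball, scaled so that $\mathbb EBB^T=I$.

### 2.2. Estimators and their worst-case variance

An $\ell_p$-spherical vector $V=RU$ with covariance $\sigma^2I$ can be written $V=\sigma S\Theta$, where $S>0$ is independent of $\Theta$ and $\mathbb ES^2=1$. This includes uniform laws on balls. Throughout, assume that
$$\kappa:=\mathbb ES^4=\mathbb ER^4/(\mathbb ER^2)^2<\infty .$$

The dependent gradient at $x$ is $G^{-1}\nabla f(x)$, where $G^{-1}$ is the generalized inverse of the tensor metric at $x$ [1]. Below, $G^{-1}$ may be any nonzero $d\times d$ matrix. It is the identity for independent inputs. Given $h>0$ and independent copies $V_1,\dots,V_N$ of $V$, the estimator of [1, Theorem 1] is
$$\widehat{grad}f=\frac{G^{-1}}{N}\sum_{i=1}^N\frac{f(x+hV_i)-f(x-hV_i)}{2h\sigma^2}\,V_i .$$
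Its worst-case variance is
$$\mathcal V:=\sup_{f\ M\text{-Lipschitz}}\mathbb E\big\|\widehat{grad}f-\mathbb E\,\widehat{grad}f\big\|^2 .$$
By mollification, the supremum is unchanged if $f$ must be smooth with a bounded Hessian, the bound being unspecified. Thus $\mathcal V$ is the best variance bound that, like the one in [1], depends on $f$ only through $M$.

The following observation is essentially known; see [5, Theorem 2.2] for $G=I$.

**Lemma 1.** *There is a linear $M$-Lipschitz function for which the estimator is unbiased and has MSE at least $(\kappa-1/d)M^2\|G^{-1}\|_F^2/N$.*

*Proof.* Put $W=S\Theta$. The estimator is unbiased for $f(y)=My_j$, and the average of its MSE over $j=1,\dots,d$ is
$$\frac{M^2}{Nd}\Big(\mathbb E\big[\|W\|^2\|G^{-1}W\|^2\big]-\|G^{-1}\|_F^2\Big).$$
Invariance under signed permutations gives $\mathbb E[\|W\|^2WW^T]=d^{-1}\mathbb E\|W\|^4\,I$. Finally, $\mathbb E\|W\|^4\ge\kappa d^2$. ∎

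**Remark 1.** For $G=I$, this lower bound is at least $(d-1)M^2/N$, whatever $p$ is. Hence [1, Theorem 1(i)] fails for fixed $p>2$ and large $d$. Its proof uses the first inequality of [1, Lemma 3], which bounds the moments of $\|U\|$ independently of $d$. In fact, $\mathbb E\|U\|^2$ has order $d^{1-2/p}$. No bound from [1] is used below.

### 2.3. Published results used in the proofs

Let $\gamma_s$ denote the law $\mathcal N(0,s^2I)$.

**(F1)** One has $C_P(\mu\otimes\nu)=\max\{C_P(\mu),C_P(\nu)\}$ and $C_P(\nu*\gamma_s)\le C_P(\nu)+s^2$ [19, 11]. If $\mu$ is log-concave, then $C_P(\mu)\le C_P(\mu*\gamma_s)$ (Klartag and Putterman [18]).

**(F2)** Let $K$ be a convex body invariant under sign changes of the coordinates. Then $\nu_p^{\otimes d}$ conditioned on $K$ has Poincaré constant at most $c_p$. This is a case of a theorem of Barthe and Klartag [12] on unconditional perturbations of product laws. It rests on Klartag's observation [13] that a first eigenfunction can be chosen odd in one coordinate.

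In the next two statements, $d\ge2$ and $\mu=e^{-\Psi}dy$ is a probability measure with $\Psi$ smooth and convex on $\mathbb R^d$.

**(F3)** Let $P_t$ be the Markov semigroup generated by $\Delta-\nabla\Psi\cdot\nabla$. For bounded $g$, one has $\|\nabla P_tg\|^2\le\|g\|_\infty^2/(2t)$ pointwise [19, Section 4.7].

**(F4)** The isoperimetric profile $\mathcal I(v)$, the least weighted boundary measure of a set of measure $v$, is positive and concave on $(0,1)$. For each $v$ there is an open minimizer $\Omega$ with $\mu(\Omega)=\mu(\overline\Omega)=v$. The regular part $\Sigma$ of its boundary is a smooth hypersurface with the following properties.

- Its weighted area is $\int_\Sigma e^{-\Psi}=\mathcal I(v)$.
- Every point of $\partial\Omega$ nearest to a point outside $\overline\Omega$ belongs to $\Sigma$.
- With outer normal $n$ and principal curvatures $k_i$, the weighted mean curvature $H=\sum_ik_i-\partial_n\Psi$ is constant, and $\mathcal I'(v+)\le H\le\mathcal I'(v-)$.

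See Morgan [20] and the accounts in E. Milman [9, 14].

## 3. Convergence analysis

This section first compares Poincaré constants of nearby laws. It then identifies the constants of $\ell_p$-balls and spheres, and deduces the variance of the estimator.

### 3.1. Dimension-free comparison of Poincaré constants

**Theorem 1.** *There are absolute constants $C>0$ and $\varepsilon_0\in(0,1)$ with the following property. Let $\mu,\nu$ be laws on $\mathbb R^d$, $d\ge1$, with $\mu$ log-concave. If $c>0$, $0<\varepsilon\le\varepsilon_0$, $C_P(\nu)\le c$ and $W_1(\mu,\nu)\le\varepsilon\sqrt c$, then*
$$C_P(\mu)\le c\left(1+\frac{C}{\log^2(1/\varepsilon)}\right).$$

*Proof.* See Appendix A. ∎

**Remark 2 (Optimality of the modulus).** Let $\mu$ be exponential with rate $2$, so that $C_P(\mu)=1$. Let $\nu$ be $\mu$ conditioned on $[0,a]$. The nonconstant Neumann eigenfunctions of $\phi''-2\phi'$ have derivatives $e^t\sin(j\pi t/a)$, $j\ge1$. Hence $c:=C_P(\nu)=(1+\pi^2/a^2)^{-1}$. The two laws are stochastically ordered, so $W_1(\mu,\nu)$ is the difference of their means, $a/(e^{2a}-1)$. With $\varepsilon=W_1(\mu,\nu)/\sqrt c$ and $a\to\infty$,
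$$\frac{C_P(\mu)}c=1+\frac{4\pi^2+o(1)}{\log^2(1/\varepsilon)} .$$

The map $p\mapsto\nu_p$ is weakly continuous on $[1,\infty]$, with constant second moment, so it is continuous in the quadratic Wasserstein distance. Applying Theorem 1 in both directions shows that $p\mapsto c_p$ is continuous on $[1,\infty]$.

### 3.2. Sharp constants of ℓp-balls and ℓp-spheres

For fixed finite $p$, the distance between $X$ and $\Theta$ in (1) is of order one, which is too large to preserve sharp constants. Conditioning $X$ on an unusually small ball pushes it towards the boundary of that ball. By (F2), this does not increase its Poincaré constant.

**Lemma 2.** *For $d\ge2$ and $p\in[1,\infty]$, there is a symmetric log-concave vector $Z$, coupled with $\Theta$, such that*
$$C_P(Z)\le c_p(1+Cd^{-1/4}),\qquad \mathbb E\|Z-\Theta\|^4\le C/d .$$
*Consequently, every 1-Lipschitz $g$ satisfies $\mathbb V[g(\Theta)]\le c_p+Cd^{-1/4}$. If $g$ is also odd, then $\mathbb Eg(\Theta)^4\le C$.*

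*Proof.* See Appendix B. ∎

The matching examples are linear combinations of order statistics. They are homogeneous, so one example serves for every radial law.

**Lemma 3.** *There is a sequence $\delta_d\to0$ such that, for all $d\ge2$ and $p\in[1,\infty]$, some odd 1-Lipschitz function $g$ satisfies*
$$g(sy)=s\,g(y)\quad(s>0),\qquad \mathbb Eg(\Theta)^2\ge c_p-\delta_d .$$

*Proof.* See Appendix C. ∎

**Theorem 2.** *As $d\to\infty$, uniformly in $p\in[1,\infty]$,*
$$\sup_{g\ 1\text{-Lipschitz}}\mathbb V[g(\Theta)]=c_p+o(1),\qquad C_P(B)=c_p+O\!\left(\frac1{\log^2d}\right).$$

*Proof.* See Appendix D. ∎

**Corollary 1.** *For fixed $p\in[1,\infty)$ and $d\to\infty$, the first nonzero Neumann eigenvalue of the unit $\ell_p$-ball is asymptotic to*
$$\frac{\Gamma(1/p)}{c_p\,\Gamma(3/p)}\left(\frac dp\right)^{2/p}.$$
*For the cross-polytope ($p=1$), this is $d^2/4$.*

*Proof.* The eigenvalue is $1/(s^2C_P(B))$, where $s^2$ is the variance of a coordinate on the unit ball:
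$$s^2=\frac{\Gamma(3/p)\,\Gamma(1+d/p)}{\Gamma(1/p)\,\Gamma(1+(d+2)/p)}.$$
Apply Theorem 2 and Stirling's formula. ∎

### 3.3. Worst-case variances of estimators of dependent gradients

Let $D:=\|G^{-1}\|_F^2/\|G^{-1}\|_s^2\in[1,d]$ be the stable rank of $G^{-1}$.

**Theorem 3.** *There is a sequence $\delta'_d\to0$, depending only on $d$, such that*
$$\left|\frac{N\,\mathcal V}{\kappa M^2\|G^{-1}\|_F^2}-c_p\right|\le\delta_d'+\frac C{\sqrt D}$$
*for all $d\ge2$, $p\in[1,\infty]$, $N\ge1$, $M,h,\sigma>0$, nonzero $G^{-1}$, and radial laws with $\kappa<\infty$.*

*Proof.* See Appendix E. ∎

**Corollary 2.** *For independent inputs, $\mathcal V=(c_p+o(1))\kappa M^2d/N$ as $d\to\infty$, uniformly in $p$. If $R$ is uniform on an interval $(0,\xi)$, as in [1], and $p=p_d\to\infty$, then*
$$\mathcal V=\left(\frac{108}{5\pi^2}+o(1)\right)\frac{M^2d}N .$$

*Proof.* Here $D=\|G^{-1}\|_F^2=d$. A uniform radius has $\kappa=9/5$, and $c_{p_d}\to12/\pi^2$. ∎

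The same analysis gives the sharp constant for the estimator of [3], which multiplies the difference by a sign vector.

**Corollary 3.** *Let $U$ be uniform on the unit $\ell_1$-sphere, and let $d\to\infty$. The largest variance of a 1-Lipschitz function of $U$ is $(4+o(1))/d^2$. Moreover,*
$$\sup_{f\ M\text{-Lipschitz}}\mathbb E\Big\|\frac d{2h}\big(f(x+hU)-f(x-hU)\big)\operatorname{sign}(U)\Big\|^2=(4+o(1))M^2d .$$

*Proof.* Use Lemmas 2 and 3 with $c_1=2$, $\mathbb EU_1^2=2/(d(d+1))$ and $\|\operatorname{sign}(U)\|^2=d$. ∎

## 4. Computational issues

This section applies Theorem 3 to the choice of the perturbation law. Table 2 contains exact limits; no simulation is involved.

| Radius | $p=1$ | $p=2$ | $p=p_d\to\infty$ |
|---|---|---|---|
| Constant | $2$ | $1$ | $12/\pi^2\approx1.22$ |
| Uniform on $(0,\xi)$ | $3.6$ | $1.8$ | $108/(5\pi^2)\approx2.19$ |

*Table 2: Limits of $N\mathcal V/(M^2d)$ for independent inputs.*

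**Choice of $p$ and $R$.** The product $c_p\kappa$ equals one only for $p=2$ and a constant radius. The choice recommended in [1] needs asymptotically about $2.19$ times as many evaluations to reach the same worst-case variance.

**Role of the dependence.** Theorem 3 and Lemma 1 show that $\mathcal V$ is within absolute factors of $\kappa M^2\|G^{-1}\|_F^2/N$, for every $G^{-1}$. For fixed $M$ and $\kappa$, the variance is therefore dimension-free exactly when $\|G^{-1}\|_F$ stays bounded.

**Role of the bandwidth.** The supremum defining $\mathcal V$ allows functions that are nonlinear at the scale of the perturbations. For a fixed smooth function and $h\sigma\to0$, the variance tends to that of its linearization, and the factor $c_p$ does not appear. The lower bound of Lemma 1 still applies.

## 5. Conclusion

For independent inputs and noiseless Lipschitz functions, the exponent $p$ changes the leading constant of the worst-case variance of the two-point estimator, but not its order $d/N$. That constant is a one-dimensional Poincaré constant, multiplied by a radial moment. The same one-dimensional constant is the limiting Poincaré constant of the isotropic $\ell_p$-ball.

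The variance results assume independent perturbations, so they do not cover orthogonalized samples. The modulus in Theorem 1 has optimal order in general, but the rate in Theorem 2 is not claimed to be optimal.

## Appendix A. Proof of Theorem 1

A test function will be split into a bounded part and a part with small support. Step 1 is a semigroup argument of the kind used in [9, 11]. Step 2 uses tubes around an isoperimetric minimizer, as in the Heintze–Karcher argument of [14], but keeps the estimate in differential form. Step 4 is the IMS localization formula [21], applied on a logarithmic scale to the values of the function.

**Reduction.** By scaling, assume $c=1$. If $d=1$, replace both laws by their tensor squares. This preserves the Poincaré constants and at most doubles $\varepsilon$, so we may assume $d\ge2$. Put
$$\theta=\varepsilon^{1/4}=e^{-6\tau},\qquad\text{that is,}\qquad \tau=\tfrac1{24}\log(1/\varepsilon).$$
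Choosing $\varepsilon_0$ small makes $\tau$ larger than any given absolute constant.

The total variation distance between $\mathcal N(y,s^2I)$ and $\mathcal N(y',s^2I)$ is at most $\|y-y'\|/s$. Convolve both laws with $\gamma_s$, where $s=\theta^2$. By (F1), it suffices to prove $C_P(\mu)\le1+C/\tau^2$ when $\mu=e^{-\Psi}dy$, with $\Psi$ smooth and convex, and
$$\sup_E|\mu(E)-\nu(E)|\le\theta^2,\qquad C_P(\nu)\le1+\theta^4 .$$
Write $\mathcal E(g)=\int\|\nabla g\|^2d\mu$.

**Step 1: bounded functions.** Let $g$ be Lipschitz with $|g|\le K$, and let $u=P_\theta g$. The energy decreases along the semigroup, so
$$\mathbb V_\mu[g]-\mathbb V_\mu[u]=2\int_0^\theta\mathcal E(P_tg)\,dt\le2\theta\,\mathcal E(g).$$
Also, $|u|\le K$, and $\|\nabla u\|^2\le K^2/(2\theta)$ by (F3). Passing from $\mu$ to $\nu$ and back gives
$$\mathbb V_\mu[u]\le\mathbb E_\mu(u-\mathbb E_\nu u)^2\le\mathbb V_\nu[u]+4\theta^2K^2\le(1+\theta^4)\Big(\mathcal E(g)+\frac{\theta K^2}2\Big)+4\theta^2K^2 .$$
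Therefore
$$\mathbb V_\mu[g]\le(1+3\theta)\,\mathcal E(g)+5\theta\|g\|_\infty^2 .\tag{2}$$

**Step 2: growth of a tube.** Set $v=e^{-2\tau}$ and $k=\mathcal I(v)/v$. Take $\Omega$, $\Sigma$ and $H$ from (F4). Concavity and positivity of $\mathcal I$ give $H\le k$. Define
$$m(r)=\mu\{y:\operatorname{dist}(y,\Omega)\le r\}.$$
For $y\in\Sigma$, let $b(y)$ be the supremum of the $r\ge0$ with $\operatorname{dist}(y+rn(y),\Omega)=r$. By (F4), the map $(y,r)\mapsto y+rn(y)$, for $0<r<b(y)$, parametrizes the complement of $\overline\Omega$ injectively, up to a null set. The area formula gives $m(r)=v+\int_0^rj(s)\,ds$, where
$$j(r)=\int_\Sigma\mathbf 1_{\{r<b(y)\}}\prod_i\big(1+rk_i(y)\big)\,e^{-\Psi(y+rn(y))}\,d\mathcal H^{d-1}(y).$$

On $[0,b(y))$, the logarithm of the integrand is concave in $r$, and its derivative at zero is $H\le k$. Hence $j(r)e^{-kr}$ is nonincreasing and at most $\mathcal I(v)=kv$. It follows that
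$$k\,m(r)\ge kv+k\int_0^rj(r)e^{-k(r-s)}ds=kv+j(r)(1-e^{-kr})\ge j(r).$$
Thus $\log m$ is $k$-Lipschitz.

Put $T(y)=m(\operatorname{dist}(y,\Omega))$. Then $T$ is Lipschitz and $\|\nabla T\|\le kT$ almost everywhere. Since $m$ is continuous, the law of $T$ under $\mu$ is Lebesgue measure on $(v,1)$ plus an atom at $v$.

**Step 3: functions with small support.** Let $\chi(s)=\sin(\pi(s-\tau)/\tau)$ on $[\tau,2\tau]$, and $\chi=0$ elsewhere. Take
$$g=T^{-1/2}\chi\big(\log(1/T)\big).$$
This function vanishes where $T=v$. It satisfies $\|g\|_\infty^2\le e^{2\tau}$ and $\mu(g\ne0)\le e^{-\tau}$. The substitution $T=e^{-s}$ gives
$$\mathbb E_\mu g^2=\int\chi^2=\frac\tau2,\qquad \mathcal E(g)\le k^2\int\Big(\frac\chi2+\chi'\Big)^2=k^2\Big(\frac14+\frac{\pi^2}{\tau^2}\Big)\frac\tau2 .$$
By Cauchy–Schwarz, $\mathbb V_\mu[g]\ge(1-e^{-\tau})\tau/2$. Inserting these estimates into (2) yields
$$1-e^{-\tau}\le(1+3\theta)k^2\Big(\frac14+\frac{\pi^2}{\tau^2}\Big)+\frac{10e^{-4\tau}}\tau .$$
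Hence $4/k^2\le1+C/\tau^2$.

Concavity gives $\mathcal I(w)\ge kw$ for $w\le v$. Let $u$ be bounded and Lipschitz with $\mu(u\ne0)\le v$. The co-area inequality gives
$$k\,\mathbb E_\mu u^2\le\int\|\nabla(u^2)\|\,d\mu\le2\big(\mathbb E_\mu u^2\big)^{1/2}\mathcal E(u)^{1/2}.$$
Consequently,
$$\mathbb E_\mu u^2\le(1+C/\tau^2)\,\mathcal E(u).\tag{3}$$

**Step 4: general functions.** Let $g$ be bounded and Lipschitz, with $\mathbb E_\mu g=0$ and $\mathbb E_\mu g^2=1$. Define
$$\alpha=\frac\pi2\min\Big\{1,\Big(\frac{\log|g|}\tau-1\Big)_+\Big\},\qquad g_1=g\cos\alpha,\qquad g_2=g\sin\alpha,$$
with $\alpha=0$ where $g=0$. Almost everywhere,
$$\|\nabla g_1\|^2+\|\nabla g_2\|^2=\|\nabla g\|^2+g^2\|\nabla\alpha\|^2\le\Big(1+\frac{\pi^2}{4\tau^2}\Big)\|\nabla g\|^2 .$$
We have $|g_1|\le e^{2\tau}$ and
$$|\mathbb E_\mu g_1|=|\mathbb E_\mu(g-g_1)|\le\mathbb E_\mu\big[|g|\mathbf 1_{\{|g|>e^\tau\}}\big]\le e^{-\tau}.$$
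Moreover, $\mu(g_2\ne0)\le\mu(|g|>e^\tau)\le v$. Apply (2) to $g_1$ and (3) to $g_2$:
$$1=\mathbb E_\mu g_1^2+\mathbb E_\mu g_2^2\le6e^{-2\tau}+(1+C/\tau^2)\,\mathcal E(g).$$
This proves $C_P(\mu)\le1+C/\tau^2$. ∎

## Appendix B. Proof of Lemma 2

For $p<\infty$, the radius $\rho$ in (1) has density proportional to
$$r^{d-1}\exp\Big(-\frac{d-1}p\,(r/r_*)^p\Big),$$
where $r_*$ is its mode. Thus $\frac{d-1}p(\rho/r_*)^p$ has the Gamma law with shape $d/p$. By Jensen's inequality,
$$r_*^{-2}=\mathbb E(\rho/r_*)^2\le\big(\mathbb E(\rho/r_*)^{2p}\big)^{1/p}=\Big(\frac{d(d+p)}{(d-1)^2}\Big)^{1/p}\le\Big(\frac d{d-1}\Big)^2e^{1/d}.$$
For $p=\infty$, the density is proportional to $r^{d-1}$ on $(0,r_*)$, with $r_*^2=(d+2)/d$. In every case, $r_*^{-2}\le1+C/d$.

Put $\eta=d^{-1/4}$ and $r_0=(1-\eta)r_*$. Let $\rho'$ be independent of $\Theta$, with the law of $\rho$ given $\rho\le r_0$. Define $Z=(\rho'/r_0)\Theta$. Then $r_0Z$ has the law of $X$ conditioned on an $\ell_p$-ball, so it is symmetric and log-concave. By (F2),
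$$C_P(Z)\le c_p/r_0^2\le c_p(1+Cd^{-1/4}).$$

The variable $Y=1-\rho'/r_0$ has a density on $(0,1)$ whose logarithmic derivative at $y$ is
$$-\frac{d-1}{1-y}\Big(1-\big((1-\eta)(1-y)\big)^p\Big)\le-(d-1)\eta .$$
For $p=\infty$, the power is read as zero. Hence $Y$ is stochastically dominated by an exponential variable with rate $(d-1)\eta$, and $\mathbb EY^4\le Cd^{-3}$. Since $\mathbb E\rho^4\ge1$, we also have $\mathbb E\|\Theta\|^4\le\mathbb E\|X\|^4\le Cd^2$. Therefore
$$\mathbb E\|Z-\Theta\|^4=\mathbb EY^4\,\mathbb E\|\Theta\|^4\le C/d .$$

For a 1-Lipschitz $g$,
$$\mathbb V[g(\Theta)]^{1/2}\le\mathbb V[g(Z)]^{1/2}+\big(\mathbb E\|Z-\Theta\|^2\big)^{1/2}\le\sqrt{c_p}+Cd^{-1/4}.$$
If $g$ is odd, then $\mathbb Eg(Z)=0$. The Poincaré inequality for $g$ and $g^2$ gives $\mathbb Eg(Z)^4\le5C_P(Z)^2$. The triangle inequality in $L^4$ then gives $\mathbb Eg(\Theta)^4\le C$. ∎

## Appendix C. Proof of Lemma 3

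Firstly, $c_p$ is the supremum of $\mathbb E\phi(X_1)^2/\mathbb E\phi'(X_1)^2$ over odd Lipschitz functions $\phi$. Indeed, both the variance and the energy split over the odd and even parts of a function. An even part $\phi_e$ can be replaced by $\operatorname{sign}(t)(\phi_e(t)-\phi_e(0))$, which is odd, has the same energy, and has at least the same variance.

Let $\mathcal A$ be the set of continuous functions $A$ on $[0,1]$ with $A(1-u)=A(u)$ and $\int_0^1A^2=1$. With $F_p$ the distribution function of $\nu_p$, put
$$\phi_{p,A}(t)=\int_0^tA(F_p(s))\,ds,\qquad J_p(A)=\mathbb E\,\phi_{p,A}(X_1)^2 .$$
On the support of $\nu_p$, every odd Lipschitz function has this form for a bounded symmetric $A$, and its energy is $\int_0^1A^2$. The Poincaré inequality shows that $\sqrt{J_p}$ is a seminorm bounded by $\sqrt{c_p}\,\|A\|_{L^2}$. By density of continuous functions,
$$\sup_{A\in\mathcal A}J_p(A)=c_p.\tag{4}$$
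For fixed $A\in\mathcal A$, the map $p\mapsto J_p(A)$ is continuous on $[1,\infty]$. This holds because $A\circ F_p$ varies continuously in the uniform norm, and $\nu_p$ in the quadratic Wasserstein distance.

Secondly, fix $A\in\mathcal A$. Writing $y_{(1)}\le\dots\le y_{(d)}$ for the sorted coordinates, define
$$g_A(y)=\frac1{\sqrt d}\sum_{i=1}^dA\Big(\frac i{d+1}\Big)y_{(i)}.$$
This function is odd and positively homogeneous. Sorting is 1-Lipschitz, so $g_A$ is $L_d$-Lipschitz, where
$$L_d^2=\frac1d\sum_{i=1}^dA\Big(\frac i{d+1}\Big)^2\longrightarrow1 .$$

Its variance is bounded below by Hájek's projection, a classical tool for such statistics [22]. Let $\psi_d(t)=\sqrt d\,\mathbb Eg_A(t,X_2,\dots,X_d)$. The centered variables $\mathbb E[g_A(X)\mid X_j]$ are the projections of $g_A(X)$ on mutually orthogonal subspaces. With (1) and homogeneity, this gives
$$\mathbb Eg_A(\Theta)^2=\mathbb Eg_A(X)^2\ge\sum_{j=1}^d\mathbb V\big[\mathbb E[g_A(X)\mid X_j]\big]=\mathbb V[\psi_d(X_1)].$$

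The rank of $t$ among $t,X_2,\dots,X_d$ is $1+K_t$, where $K_t$ is binomial with parameters $d-1$ and $F_p(t)$. Hence
$$\psi_d'(t)=\mathbb E\,A\Big(\frac{1+K_t}{d+1}\Big).$$
By Chebyshev's inequality and the uniform continuity of $A$, this differs from $A(F_p(t))$ by $o(1)$, uniformly in $t$ and $p$. A $\delta$-Lipschitz function of $X_1$ has standard deviation at most $\delta$. Applying this to $\psi_d-\phi_{p,A}$ gives, uniformly in $p$,
$$\mathbb E\big(g_A(\Theta)/L_d\big)^2\ge J_p(A)-o(1).\tag{5}$$

Finally, fix $\delta>0$. By (4) and continuity, the sets $\{p:J_p(A)>c_p-\delta\}$, $A\in\mathcal A$, form an open cover of the compact space $[1,\infty]$. Take a finite subcover and apply (5) to its members. For all large $d$ and every $p$, one of the functions $g_A/L_d$ has second moment at least $c_p-2\delta$. ∎

## Appendix D. Proof of Theorem 2

The first assertion combines Lemmas 2 and 3.

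For the second, write $B=\rho_B\Theta$. Here $\rho_B=\sqrt{(d+2)/d}\;\omega^{1/d}$, with $\omega$ uniform on $(0,1)$ and independent of $\Theta$. Since $\mathbb E\rho_B^2=1$ and $\mathbb E\rho_B=\sqrt{1-(d+1)^{-2}}$,
$$\mathbb E(\rho_B-1)^2\le2/(d+1)^2 .$$
Thus $\mathbb E\|B-\Theta\|^2\le2/d$. By Lemma 2, the laws of $B$ and $Z$ are within $Cd^{-1/4}$ in $W_1$. For large $d$, Theorem 1 with $c=c_p(1+Cd^{-1/4})\ge1$ gives
$$C_P(B)\le c_p+C/\log^2d .$$

Conversely, $\mathbb E[\|X\|^2\mid\rho]=d\rho^2$, so
$$\mathbb E(\rho-1)^2\le\mathbb V[\rho^2]\le d^{-2}\,\mathbb V[\|X\|^2]\le C/d .$$
The coordinates $X_1=\rho\Theta_1$ and $B_1=\rho_B\Theta_1$ are therefore within $Cd^{-1/2}$ in $W_1$. Also, $1\le C_P(B_1)\le C_P(B)$. Apply Theorem 1 with $\mu=\nu_p$, with $\nu$ the law of $B_1$, and with $c=C_P(B)$. It gives
$$c_p\le C_P(B)\,(1+C/\log^2d).$$
Since $c_p\le12$, the two estimates prove the result. ∎

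## Appendix E. Proof of Theorem 3

As $f$ ranges over the $M$-Lipschitz functions,
$$g(y)=\frac{f(x+h\sigma y)-f(x-h\sigma y)}{2h\sigma M}$$
ranges over all odd 1-Lipschitz functions. For $s>0$, the function $g_s(y)=g(sy)/s$ is again odd and 1-Lipschitz. Put $Q=(G^{-1})^TG^{-1}$ and $q(y)=y^TQy$. Then $\operatorname{tr}Q=\|G^{-1}\|_F^2$ and $\|Q\|_s=\operatorname{tr}Q/D$.

By independence of the perturbations, the variance of the estimator is $M^2/N$ times
$$\mathbb E\big[S^4g_S(\Theta)^2q(\Theta)\big]-\big\|G^{-1}\mathbb E[g(S\Theta)\,S\Theta]\big\|^2.\tag{6}$$

Firstly, the coordinates of $S\Theta$ are orthonormal in $L^2$. By Bessel's inequality and Lemma 2, the subtracted term in (6) is at most
$$\|Q\|_s\,\mathbb E\big[S^2g_S(\Theta)^2\big]\le C\operatorname{tr}Q/D .$$

Secondly, $\mathbb Eq(\Theta)=\operatorname{tr}Q$ and $q(\Theta)=\mathbb E[q(X)\mid\Theta]$. Hence
$$\mathbb V[q(\Theta)]\le\mathbb V[q(X)]=(\mathbb EX_1^4-1)\sum_iQ_{ii}^2+2\sum_{i\ne j}Q_{ij}^2\le C\|Q\|_F^2\le\frac{C(\operatorname{tr}Q)^2}D .$$
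Cauchy–Schwarz and the fourth-moment bound of Lemma 2 give, for every $s>0$,
$$\Big|\mathbb E\big[g_s(\Theta)^2q(\Theta)\big]-\operatorname{tr}Q\;\mathbb Eg_s(\Theta)^2\Big|\le\frac{C\operatorname{tr}Q}{\sqrt D}.$$

Finally, since $\kappa\ge1$ and $D\ge1$, expression (6) divided by $\kappa\operatorname{tr}Q$ is within $C/\sqrt D$ of
$$\kappa^{-1}\,\mathbb E\big[S^4g_S(\Theta)^2\big].$$
By Lemma 2, this is at most $c_p+Cd^{-1/4}$ for every $g$. For the homogeneous function of Lemma 3, $g_s=g$ for all $s$, so it is at least $c_p-\delta_d$. The theorem follows with $\delta_d'=\max\{\delta_d,Cd^{-1/4}\}$. ∎

## References

[1] M. Lamboni, Dimension-free estimators of gradients of functions with(out) non-independent variables, arXiv preprint, December 2025.

[2] O. Shamir, An optimal algorithm for bandit and zero-order convex optimization with two-point feedback, *J. Mach. Learn. Res.* 18 (2017).

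[3] A. Akhavan, E. Chzhen, M. Pontil, A. B. Tsybakov, A gradient estimator via L1-randomization for online zero-order optimization with two point feedback, arXiv:2205.13910.

[4] D. Janz, E.-M. El-Mhamdi, A. Akhavan, High-probability zeroth-order online convex optimisation beyond Euclidean geometry, arXiv:2509.21484.

[5] S. Ma, H. Huang, Revisiting zeroth-order optimization: minimum-variance two-point estimators and directionally aligned perturbations, arXiv:2510.19975.

[6] S. Sodin, An isoperimetric inequality on the $\ell_p$ balls, *Ann. Inst. H. Poincaré Probab. Statist.* 44 (2008).

[7] R. Latała, J. O. Wojtaszczyk, On the infimum convolution inequality, *Studia Math.* 189 (2008).

[8] A. V. Kolesnikov, E. Milman, The KLS isoperimetric conjecture for generalized Orlicz balls, *Ann. Probab.* 46 (2018).

[9] E. Milman, On the role of convexity in isoperimetry, spectral gap and concentration, *Invent. Math.* 177 (2009).

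[10] E. Milman, Properties of isoperimetric, functional and transport-entropy inequalities via concentration, *Probab. Theory Related Fields* 152 (2012).

[11] P. Cattiaux, A. Guillin, On the Poincaré constant of log-concave measures, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2256, 2020.

[12] F. Barthe, B. Klartag, Spectral gaps, symmetries and log-concave perturbations, *Bull. Hellenic Math. Soc.* 64 (2020).

[13] B. Klartag, A Berry–Esseen type inequality for convex bodies with an unconditional basis, *Probab. Theory Related Fields* 145 (2009).

[14] E. Milman, Isoperimetric and concentration inequalities: equivalence under curvature lower bound, *Duke Math. J.* 154 (2010).

[15] G. Schechtman, J. Zinn, On the volume of the intersection of two $L_p^n$ balls, *Proc. Amer. Math. Soc.* 110 (1990).

[16] S. G. Bobkov, Isoperimetric and analytic inequalities for log-concave probability measures, *Ann. Probab.* 27 (1999).

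[17] A. A. Borovkov, S. A. Utev, On an inequality and a related characterization of the normal distribution, *Theory Probab. Appl.* 28 (1984).

[18] B. Klartag, E. Putterman, Spectral monotonicity under Gaussian convolution, *Ann. Fac. Sci. Toulouse Math.* 32 (2023).

[19] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[20] F. Morgan, Regularity of isoperimetric hypersurfaces in Riemannian manifolds, *Trans. Amer. Math. Soc.* 355 (2003).

[21] H. L. Cycon, R. G. Froese, W. Kirsch, B. Simon, *Schrödinger Operators*, Springer, 1987.

[22] S. M. Stigler, Linear functions of order statistics with smooth weight functions, *Ann. Statist.* 2 (1974).
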